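# Testing the Shape of a Distribution through Adaptive Interval Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods assume that a distribution of scores is monotone, or has few modes. We study how to test such assumptions when data can be collected from adaptively chosen score ranges. For monotonicity on a domain of size $N$, Canonne (2015) gave a tester using $\tilde O(\varepsilon^{-4}\log^5N)$ interval samples, and the optimal number has remained open. We show that it is $\Theta(\varepsilon^{-2}\log N\log\log N)$, and that the same holds for unimodality and for any constant number of modes. Our main tool is a one-sided square function inequality, which bounds the distance to monotonicity using only the local mass comparisons that point the wrong way. We further consider distributions with $k$ alternating monotone pieces, for which earlier testers need at least linearly many queries in $k$. For fixed $\varepsilon$, we show that $O(\log N\log\log N+\log^2k)$ queries suffice. For $k\le N^{0.9}$, the first term is necessary, and the second is necessary up to a factor $(\log\log k)^2$.

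## 1 Introduction

Shape restrictions are a common alternative to parametric assumptions. A monotone or unimodal distribution on $N$ ordered values can be learned to constant accuracy from $O(\log N)$ samples [6, 15]. Checking the restriction is much harder than using it: with independent samples, order $\sqrt N$ observations are needed [1, 5].

Many data sources offer more than independent samples. A database can return a random record from a given range, and a survey can recruit from a given income bracket. The *interval conditional model* of Canonne, Ron and Servedio [11] captures this access. The learner names an interval, and receives a sample from the distribution truncated to it.

Canonne [9] showed that $\tilde O(\varepsilon^{-4}\log^5N)$ such queries suffice to test monotonicity. No lower bound of order $\log N$ was known. Later tools narrow this gap without closing it. For distributions with $k$ monotone pieces, one can learn a candidate and check it with the simulator of Adar [2], at cost $\mathrm{poly}(1/\varepsilon)(k\log N+\log^2N)$. We ask for the correct dependence on $N$ and $\varepsilon$, and whether the cost must grow linearly in $k$.

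**Our algorithm.** We propose a `window scan` algorithm (Algorithm 1) that does not learn the distribution. It draws a few points, and compares the masses of adjacent cells in windows of every scale around them. A significant imbalance certifies that the distribution rises or falls there. The algorithm then counts how often these certificates alternate.

**Summary of findings and contributions.**

1. *A one-sided inequality.* We bound the distance to monotonicity by the expected $\ell_2$ norm, across scales, of the local violations (Theorem 1). The constant does not depend on $N$.

2. *The complexity of monotonicity and unimodality.* We show that both need exactly $\Theta(\varepsilon^{-2}\log N\log\log N)$ queries, for all $\varepsilon\le1/80$ (Theorems 2 and 4).

3. *Many modes.* We reduce the dependence on $k$ from linear to $\log^2k$ (Theorem 3), and show that the exponent 2 is optimal (Theorem 4).

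**Related work.** Conditional sampling was introduced in [11, 14]. For uniformity testing with interval queries, [11] proves a lower bound of $\Omega(\log N/\log\log N)$. Adar, Fischer and Levi [3] test equality of two distributions with $\tilde O(\varepsilon^{-2}\log N)$ interval queries, by inspecting the splits along a sampled root-to-leaf path. We also inspect all scales around a sampled point. In contrast to their setting, we have no reference distribution, and only deviations of one sign count as evidence. Fischer, Lachish and Vasudev [18] test shape restrictions with conditional samples, building on [10]. Their testers construct an entire interval decomposition, so their cost is at least linear in $k$.

Counting modes through certified rises and falls is a standard idea in multiscale inference; see Dümbgen and Walther [16]. Our contribution is a converse: if few alternations are found, then the distribution is close to having few modes. Theorem 1 resembles the directed isoperimetric inequalities of [17, 19], a type of inequality that [13] uses to test distributions on the hypercube. Those inequalities sum over coordinates, whereas ours sums over scales.

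We also use several known techniques. The stopping argument in Appendix A follows Burkholder and Gundy [8] and Lenglart [20]. The division of effort across signal strengths is a form of Levin's investment strategy [21]. For large $k$, we combine Adar's lazily estimated distribution tree [2] with local counting, as used for unions of intervals and $k$-monotone Boolean functions [4, 7, 12].

## 2 Model and Preliminaries

**The oracle.** Let $P$ be an unknown distribution on $[N]=\{1,\dots,N\}$, with $N\ge16$. Write $P_I$ for $P$ conditioned on an interval $I$. A query names an interval $I$ and returns an independent sample from $P_I$. Queries may be adaptive. Our algorithms never query an interval of zero mass, and our lower bounds hold even if the oracle reports such intervals.

**The shapes.** Fix an alternating sequence of directions $d_1,d_2,\dots$, each being "non-increasing" or "non-decreasing". For a function $h$ on an interval, let $\mathrm{pc}(h)$ be the least $k$ such that the interval splits into $k$ consecutive, possibly empty, pieces with $h$ monotone in direction $d_i$ on the $i$-th piece. Let $\mathcal S_k$ be the set of distributions with $\mathrm{pc}(P)\le k$.

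The class $\mathcal S_1$ consists of the monotone distributions, which by symmetry we take to be non-increasing. If $d_1$ is non-decreasing, then $\mathcal S_{2m}$ consists of the distributions with at most $m$ modes.

**The testing problem.** A tester must accept if $P\in\mathcal S_k$, and reject if $P$ is at total variation distance at least $\varepsilon$ from $\mathcal S_k$, each with probability at least $2/3$.

We write $z_+=\max(z,0)$, and $\lesssim$ for inequality up to an absolute constant. If $h\ge0$ and $\|h-P\|_1<1$, then $h/\|h\|_1$ is within total variation distance $\|h-P\|_1$ of $P$. It therefore suffices to approximate $P$ by nonnegative functions.

## 3 A `Window Scan` Algorithm

A *cell of level $j$* is a set of integers $\{8^ji+1,\dots,8^j(i+1)\}$. A cell $I$ has two neighbors $I^-,I^+$ of the same level, and it has eight children if $j\ge1$. Let $3I$ and $5I$ be the unions of the three and five cells of its level centered at $I$.

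**Definition 1.** A *window* is either a set $3I$ with $I$ of level at least 1, divided into its 24 *sub-cells* one level down, or a pair $\{x,x+1\}$, divided into two singletons. A *comparison* $\pi=(W,c,c')$ consists of a window $W$ and two consecutive sub-cells, with $c$ on the left. Its *tilt* is
$$b(\pi)=\frac{P(c')-P(c)}{P(W)},\qquad\text{with }0/0=0 .$$

A positive tilt implies that $P(x+1)>P(x)$ for some $x,x+1\in c\cup c'$. A negative tilt likewise implies a fall. Each point lies in the windows of at most $\Lambda=69\lfloor\log_8N\rfloor+2$ comparisons.

One sample $y\sim P_W$ gives the unbiased estimate $Z=\mathbf 1\{y\in c'\}-\mathbf 1\{y\in c\}$ of the tilt. We look for a rise as follows, and for a fall by using $-Z$.

**Definition 2.** An *audit* with resolution $\beta\le1$ and confidence $T\ge3$ draws copies of $Z$ in batches of $\lceil16/\beta^2\rceil$. After each batch, let $\bar Z$ be the mean of all $n$ copies drawn so far. If $\bar Z<\beta/2$, the audit gives up. Otherwise, if $n\bar Z^2\ge4\log T$, it stops and issues a *certificate* of a rise on $c\cup c'$.

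Below, $C_0\ge1$ is the constant of Theorem 1.

> **Algorithm 1 (The `window scan` algorithm).** The inputs are an interval $B$ with $P(B)>0$, an integer cap $K$, an accuracy $\eta\le1$, and $\delta\le1/2$. Set
> $$r_i=\frac{2^i\eta}{2C_0K},\quad m_0=\Big\lceil12\log\frac K\delta\Big\rceil,\quad l^*=\lceil\log_42\Lambda\rceil,\quad T_i=4^{i+1}\cdot\frac{2\Lambda(l^*+1)m_0K}{\delta}.$$
>
> **Step I: Collect certificates.** For each $i\ge0$ with $r_i\le1$, draw $2^im_0$ points from $P_B$. Consider each such point $x$, each comparison with $x\in W\subseteq B$, both directions, and each $l\in\{0,\dots,l^*\}$. Independently with probability $4^{-l}$, run an audit with resolution $2^{-l}r_i$ and confidence $T_i$.
>
> **Step II: Count alternations.** A *chain* is a left-to-right sequence of certificates in which consecutive intervals share at most an endpoint, and the $i$-th certificate contradicts direction $d_i$. Return $\hat r=\min\{K,\,1+\text{the length of the longest chain}\}$.

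When $k$ is large, we run Algorithm 1 on a few blocks of mass about $1/k$ and extrapolate.

> **Algorithm 2 (Many pieces).** Set $\eta=\varepsilon/30$ and assume $k>100/\eta$. For a large constant $C$, set
> $$\tau=\frac9{\eta k},\quad K=\Big\lceil\frac{18}{\eta^2}\Big\rceil,\quad s=\Big\lceil\frac{C\log k}{\eta^2}\Big\rceil,\quad M=\Big\lceil\frac{CK^2}{\eta^2}\Big\rceil .$$
>
> **Step I: Define a random tree.** The root is $[N]$, with weight $\hat P([N])=1$. To expand a node $I$, let $z$ be a median of $s$ samples from $P_I$. The children are the nonempty sets among $I\cap\{y<z\}$, $\{z\}$ and $I\cap\{y>z\}$. Each child receives weight $\hat P(I)$ times its frequency in $s$ fresh samples from $P_I$. A child is a leaf if it is a singleton, has weight at most $\tau$, or has frequency above $3/4$. A node is expanded only when Step II first visits it.
>
> **Step II: Estimate the number of pieces.** Repeat $M$ times: walk down to a leaf $B\sim\hat P$. Call $B$ *counted* if $|B|>1$ and $\hat P(B)\ge1/k$. If it is counted, run Algorithm 1 on $(B,K,\eta,\frac1{100M})$ and record $\hat r/\hat P(B)$. Otherwise record 0. Accept if the average record is at most $(1+3\eta)k$.

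## 4 Theoretical Analysis

### 4.1 Local violations control the distance to monotonicity

For an interval $J$, define the one-sided square function
$$V_J(x)=\sum_{\pi=(W,c,c'):\ x\in W\subseteq J}b(\pi)_+^2 .$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every distribution $P$ and finite interval $J\subset\mathbb Z$, some non-increasing $h\ge0$ on $J$ satisfies*
$$\sum_{x\in J}|P(x)-h(x)|\le C_0\sum_{x\in J}P(x)\min\big\{1,\sqrt{V_J(x)}\big\}.$$

The reflection $x\mapsto1-x$ preserves cells, so the same holds for non-decreasing functions and negative tilts.

*Proof sketch:* A martingale inequality would give this bound if $V_J$ included the tilts of both signs. The challenge is to dispense with the negative ones. The total fall across the children of a cell is bounded by the fall between its two neighbors, plus the local rises. This total is shared among eight children, so its mean square contracts from one level to the next. The falls at all scales are thus controlled by the rises and by the oscillation at the top scale. We control the latter on each linear segment of the least concave majorant of the distribution function. The full proof is in Appendix A.

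### 4.2 Testing with few pieces

The output of Algorithm 1 lies between an approximate and the exact number of pieces.

**Proposition 1.** *For all $P,B,K,\eta$ there is an integer $g(B)\in[1,K]$ such that:*

**(a)** *If $g(B)<K$, then some $h\ge0$ on $B$ has $\mathrm{pc}(h)\le g(B)$ and $\sum_{x\in B}|P(x)-h(x)|\le\eta P(B)$.*

**(b)** *With probability at least $1-\delta$, Algorithm 1 returns $g(B)\le\hat r\le\mathrm{pc}(P|_B)$.*

**(c)** *Algorithm 1 makes $O\big((K/\eta)^2\log^2(K/\delta)\log N\log\log N\big)$ queries in expectation.*

The proof is in Appendix B.

**Theorem 2.** *The class $\mathcal S_k$ can be tested with $O\big(k^2\log^2(2k)\,\varepsilon^{-2}\log N\log\log N\big)$ interval queries.*

*Proof.* Run Algorithm 1 with $B=[N]$, $K=k+1$, $\eta=\varepsilon/2$ and $\delta=0.1$. Accept if $\hat r\le k$. If $P\in\mathcal S_k$, part (b) gives acceptance. If $P$ is $\varepsilon$-far, part (a) forces $g([N])=k+1$, and part (b) gives rejection. Halting at ten times the bound in (c) adds at most $0.1$ to the error probability. ∎

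### 4.3 Testing with many pieces

**Theorem 3.** *For every $k$, the class $\mathcal S_k$ can be tested with $\mathrm{poly}(1/\varepsilon)\,(\log N\log\log N+\log^2k)$ interval queries.*

The proof is in Appendix C. The term $\log^2k$ is the cost of finding a block whose mass is about $1/k$ and is known up to a small relative error. This takes $O(\log k)$ splits, each measured with $O(\eta^{-2}\log k)$ samples.

### 4.4 Lower bounds

**Theorem 4.** *Let $N$ be sufficiently large, $k\le N^{0.9}$ and $\varepsilon\le1/80$. Every tester for $\mathcal S_k$ makes*

**(a)** *$\Omega(\varepsilon^{-2}\log N\log\log N)$ interval queries, and*

**(b)** *$\Omega\big(\log^2k/(\log\log k)^2\big)$ interval queries, if $k$ is sufficiently large.*

*Proof sketch:* For (a), we perturb the uniform distribution at $a$ random scales, each by about $\varepsilon/\sqrt a$. To notice this, a tester must spend about $a/\varepsilon^2$ queries on each of a $1/a$ fraction of the scales. It does not know $a$, and these expenditures add up over order $\log\log N$ possible values. For (b), we use uniform distributions on the leaves of random trees of depth $D$. Changing the branching factor by a fraction $3/D$ multiplies the number of modes by a constant, but each query reveals only $O(D^{-2})$ information about this change. The full proofs are in Appendices D and E.

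## 5 Conclusion, Limitations, and Future Work

We determined the interval query complexity of testing monotonicity, unimodality, and any constant number of modes, up to constant factors in both $N$ and $\varepsilon$. For fixed $\varepsilon$, the complexity remains $\Theta(\log N\log\log N)$ for all $k\le\exp(\sqrt{\log N\log\log N})$. It is $(\log N)^{2-o(1)}$ when $N^{\Omega(1)}\le k\le N^{0.9}$.

**The remaining gaps.** For large $k$, our bounds differ by a factor of at most $(\log\log k)^2$ at fixed $\varepsilon$. We also do not determine the dependence on $\varepsilon$ in that regime.

**On one-dimensional data.** The contraction behind Theorem 1 uses the fact that an interval has only two neighbors. We do not know whether a similar inequality holds for boxes in higher dimensions.

# Appendix

## A Proof of Theorem 1

For a set $E$, let $d(E)=P(E)/|E|$ and $\phi(E)=\sum_{x\in E}P(x)\min\{1,\sqrt{V_J(x)}\}$. For a cell $I$ of level at least 1, define
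$$u(I)=\sum(P(c')-P(c))_+,\qquad a(I)=\frac{8u(I)}{|I|},\qquad w(I)=\frac{u(I)}{P(3I)}\le1,$$
where the sum is over the 23 comparisons of $3I$. Thus $a(I)$ is the total upward variation of the densities of the sub-cells. If $E$ and $E'$ are unions of sub-cells with $E$ to the left of $E'$, then
$$d(E')-d(E)\le a(I).\tag{1}$$
By the Cauchy–Schwarz inequality,
$$\sum_{I:\ x\in3I\subseteq J}w(I)^2\le23\,V_J(x).\tag{2}$$
Finally, let $\mathrm{osc}(I)=|P(I^-)-P(I)|+|P(I^+)-P(I)|$.

**Lemma 1.** *If $I$ has level $\ell\ge1$ and $3I\subseteq J$, then $\sum_{x\in I}|P(x)-d(I)|\lesssim\mathrm{osc}(I)+\phi(I)$.*

*Proof.* We may assume $P(I)>0$. Let $x$ be uniform on $I$; the symbols $\mathbb E$ and $\Pr$ refer to this choice. Let $I=I_0\supset\dots\supset I_\ell=\{x\}$ be the cells containing $x$. Define
$$D_j=\frac{d(I_j)}{d(I)},\qquad O_j=\frac{|d(I_j^-)-d(I_j)|+|d(I_j^+)-d(I_j)|}{d(I)},$$
and, for $j<\ell$, set $A_j=a(I_j)/d(I)$ and $w_j=w(I_j)$. Then $D_j$ is a martingale, and it is the likelihood ratio of $P_I$ to the uniform law on events determined by $I_j$. Moreover,
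$$A_j\le8w_j(3D_j+O_j).\tag{3}$$

**Step 1: Contraction.** Fix $I_j$ with $j<\ell$. Let $c_1,\dots,c_8$ be its children, $c_0$ the last child of $I_j^-$, and $c_9$ the first child of $I_j^+$. Put $\delta_i=|d(c_{i+1})-d(c_i)|/d(I)$ and $\Delta=\sum_{i=0}^8\delta_i$.

Split $a(I_j)=a_-+a_0+a_+$ into the upward variation within $I_j^-$, from $c_0$ to $c_9$, and within $I_j^+$. Then
$$d(I)\Delta=d(c_0)-d(c_9)+2a_0,\qquad d(c_0)\le d(I_j^-)+a_-,\qquad d(c_9)\ge d(I_j^+)-a_+ .$$
Hence $\Delta\le O_j+2A_j$. It follows that
$$(D_{j+1}-D_j)^2\le\Delta^2\le2O_j^2+8A_j^2,\tag{4}$$
$$\mathbb E[O_{j+1}^2\mid I_j]=\frac18\sum_{i=1}^8(\delta_{i-1}+\delta_i)^2\le\frac{\Delta^2}4\le\frac{O_j^2}2+2A_j^2.\tag{5}$$

**Step 2: Stopping.** Fix $t\in(0,1/2]$. Let $\sigma$ be the first $j$ at which $j=\ell$, or $|D_j-1|>t$, or $O_j>t$, or $\sum_{i\le j}w_i^2>t^2$. Put $Q=\mathbb E\sum_{j<\sigma}A_j^2$. Summing (5) over $j<\sigma$ and rearranging, and then using (4), gives
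$$\mathbb E\sum_{j\le\sigma}O_j^2\le2O_0^2+4Q,\qquad\mathbb E(D_\sigma-1)^2\le4O_0^2+16Q.\tag{6}$$
For $j<\sigma$ we have $D_j\ge1/2$, and $A_j\le40w_j$ by (3). Changing measure and using (2),
$$Q\le3200\,\mathbb E_{P_I}\sum_{j<\sigma}w_j^2\lesssim\mathbb E_{P_I}\min\{t^2,V_J\}.$$

If $|D_\ell-1|>t$, then one of the following holds:

- $|D_\sigma-1|>t$;
- $O_\sigma>t$;
- $\sigma<\ell$, $D_\sigma\ge1/2$ and $\sum_{i\le\sigma}w_i^2>t^2$.

We bound the first two events by (6) and Markov's inequality. By a change of measure, the third has probability at most $2P_I(23V_J>t^2)$. Therefore
$$\Pr(|D_\ell-1|>t)\lesssim\min\{1,O_0^2/t^2\}+\mathbb E_{P_I}\min\{1,V_J/t^2\}.$$

**Step 3: Integration.** Since $D_\ell\ge0$ has mean 1,
$$\mathbb E|D_\ell-1|=2\,\mathbb E(1-D_\ell)_+\le4\int_0^{1/2}\Pr(|D_\ell-1|>t)\,dt .$$
Also $\int_0^{1/2}\min\{1,z^2/t^2\}\,dt\le2\min\{1,z\}$. Multiplying by $P(I)$ and noting that $P(I)O_0=\mathrm{osc}(I)$ proves the lemma. ∎

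*Proof of Theorem 1.* Let $h$ be the sequence of slopes of the least concave majorant of the partial sums of $P$ on $J$. It is nonnegative and non-increasing. The linear segments of the majorant divide $J$ into blocks. On a block $B$, the function $h$ equals the constant $\mu=d(B)$, and every prefix of $B$ has density at most $\mu$. It suffices to show that $\sum_{x\in B}|P(x)-\mu|\lesssim\phi(B)$.

**Step 1: A Whitney decomposition.** Call a cell $I$ *eligible* if it is a singleton in $B$ or if $5I\subseteq B$. The maximal eligible cells, which we call *tiles*, partition $B$. They have two properties.

(i) Each tile $I$ lies within the first or the last $24|I|$ points of $B$, since its parent is not eligible.

(ii) If $I$ is a non-singleton tile, every tile meeting $3I$ has level within 1 of that of $I$. Indeed, all sub-cells of $3I$ are eligible, which gives the lower bound. In particular, adjacent tiles differ by at most one level. A larger tile meeting $3I$ is adjacent to $I$, which gives the upper bound.

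By (ii), each point lies in $3I$ for at most nine non-singleton tiles $I$. Sums over $I$ below range over these tiles. By (2) and the definition of the two-point windows,
$$U:=\sum_Iu(I)+\sum_{x,x+1\in B}(P(x+1)-P(x))_+\lesssim\phi(B).\tag{7}$$

**Step 2: Variation between tiles.** List all tiles as $I_1,\dots,I_m$ from left to right. Let $\bar P$ equal $d(I_i)$ on $I_i$, and put $e_i=(d(I_{i+1})-d(I_i))_+$.

Suppose the larger of $I_i,I_{i+1}$ is a non-singleton tile $I$. Then both are unions of sub-cells of $3I$, and (1) gives $|I_i|e_i\le8u(I)$. Otherwise both are singletons, and $e_i$ is a term of the second sum in (7). Hence $\sum_i|I_i|e_i\le16U$.

Let $s_i$ be the increasing unit step between $I_i$ and $I_{i+1}$, shifted to vanish on the longer side of $B$. Put $s=\sum_ie_is_i$. By (i), $\|s\|_1\le24\sum_i|I_i|e_i\lesssim U$.

The function $f=\bar P-s-\mu$ is non-increasing, so it is positive exactly on a prefix of the tiles. On that prefix, $\bar P-\mu$ has nonpositive sum. Thus $\sum f_+\le\|s\|_1$. Also $\sum f=-\sum s\ge-\|s\|_1$. Therefore $\|f\|_1=2\sum f_+-\sum f\le3\|s\|_1$, and
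$$\|\bar P-\mu\|_1\le4\|s\|_1\lesssim U.\tag{8}$$

**Step 3: Variation within tiles.** Let $I$ be a non-singleton tile. If $I^+$ is a union of tiles, then
$$|P(I^+)-P(I)|\le\sum_{x\in3I}|\bar P(x)-\mu| .$$
Otherwise, by (ii), $I^+$ is the first child of a tile $I'$. Then $d(I')-a(I')\le d(I^+)\le d(I)+a(I')$ by (1), so
$$|P(I^+)-P(I)|\le|I|\,|d(I')-d(I)|+u(I')\le\sum_{x\in3I}|\bar P(x)-\mu|+u(I').$$
The same bounds hold for $I^-$. Each $I'$ arises at most twice, so (8) and the bounded overlap give $\sum_I\mathrm{osc}(I)\lesssim U$.

Lemma 1 now yields $\sum_{x\in B}|P(x)-\bar P(x)|\lesssim U+\phi(B)$. Combining this with (7) and (8) completes the proof. ∎

## B Proof of Proposition 1

**Lemma 2.** *Let $b=\mathbb EZ$. An audit certifies with probability at most $1/T$ if $b\le0$, and with probability at least $4/5$ if $b\ge\beta$. Its expected cost is $O\big(\beta^{-2}+\mathbf 1\{b>\beta/4\}\,b^{-2}\log T\big)$.*

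*Proof.* By Hoeffding's inequality, $\bar Z$ deviates from $b$ by $t$ in a given direction with probability at most $e^{-nt^2/2}$.

An audit ends within $\lceil\log T\rceil$ batches. If $b\le0$, it certifies after a given batch with probability at most $T^{-2}$. If $b\ge\beta$, it gives up with probability at most $\sum_{j\ge1}e^{-2j}<1/5$.

If $b\le\beta/4$, the audit continues past batch $j$ with probability at most $e^{-j/2}$. If $b>\beta/4$ and $n\ge16b^{-2}\log T$, continuing requires $\bar Z<b/2$. At batch $j$ this has probability at most $e^{-nb^2/8}\le e^{-j/8}$. Summing over $j$ gives the cost. ∎

**Part (a).** Let $x_0=\min B$. For $i=1,2,\dots$, let $x_i$ be the least point of $B$ such that, on $J_i=[x_{i-1},x_i]$, the function $P_B$ is at $\ell_1$ distance at least $\eta/K$ from every nonnegative function monotone in direction $d_i$. Let $g(B)$ be the first $i$ for which no such point exists, capped at $K$.

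Suppose $g=g(B)<K$. The intervals $[x_{i-1},x_i-1]$ for $i<g$, together with $[x_{g-1},\max B]$, partition $B$. On each, $P_B$ is within $\eta/K$ of a nonnegative function with the required direction. Concatenating these functions and multiplying by $P(B)$ gives $h$.

**Part (b), upper bound.** By Lemma 2 and the choice of $T_i$, all certificates are true except with probability at most $\delta/K$.

A chain of $t$ true certificates gives points $y_1<\dots<y_t$ such that the step from $y_i$ to $y_i+1$ contradicts $d_i$. In any valid partition, $y_i+1$ lies in piece $i+1$ or later. Indeed, by induction $y_i$ lies in piece $i$ or later, and the two points cannot both lie in piece $i$. Hence $\mathrm{pc}(P|_B)\ge t+1$.

**Part (b), lower bound.** Fix one of the $g(B)-1$ intervals $J=J_j$ with $j<g(B)$. By symmetry, assume $d_j$ is non-increasing. Tilts inside $B$ are the same for $P$ and $P_B$, so Theorem 1 gives $\mathbb E_{P_B}\min\{1,\sqrt{V_J}\}\ge2r_0$. Since $\min\{1,z\}\le r_0+\sum_{i:\,r_i\le1}r_i\mathbf 1\{z\ge r_i\}$, we obtain
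$$\sum_{i:\,r_i\le1}2^iP_B(V_J\ge r_i^2)\ge1.\tag{9}$$

Suppose a point $x$ drawn at stage $i$ has $V_J(x)\ge r_i^2$. Then $\sum_\pi\min\{1,b(\pi)_+^2/r_i^2\}\ge1$, where the sum is over the comparisons in $V_J(x)$. Terms below $1/(2\Lambda)$ contribute at most $1/2$ in total.

For each remaining comparison, let $l$ be least with $2^{-l}r_i\le b(\pi)$. Then $l\le l^*$ and $4^{-l}\ge\frac14\min\{1,b(\pi)^2/r_i^2\}$. These audits are independent, and their probabilities of being run and certifying sum to at least $\frac45\cdot\frac18=0.1$. So $x$ yields a certificate of a rise inside $J$ with probability at least $1-e^{-0.1}>0.09$.

By (9), no such certificate is found with probability at most $e^{-0.09m_0}\le\delta/K$. By a union bound, with probability at least $1-\delta$ all certificates are true and they contain a chain of length $g(B)-1$.

**Part (c).** By Lemma 2, one point, comparison and direction at stage $i$ has expected cost of order at most
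$$\sum_{l=0}^{l^*}4^{-l}\Big(\frac{4^l}{r_i^2}+\mathbf 1\{2^{-l}r_i<4b\}\frac{\log T_i}{b^2}\Big)\lesssim\frac{l^*+\log T_i}{r_i^2}.$$
The total is therefore of order at most
$$\sum_{i\ge0}2^im_0\Lambda\,\frac{i+\log\Lambda+\log(K/\delta)}{4^ir_0^2},$$
which gives the claim. ∎

## C Proof of Theorem 3

For $k\le100/\eta$, use Theorem 2. Otherwise run Algorithm 2. For the analysis, we may suppose that the whole tree is built first.

**Step 1: The tree.** Between an internal node and an internal child, the weight is multiplied by at most $3/4$. So the depth is at most $H=1+\log_{4/3}(1/\tau)=O(\log k)$. For each $i\ge0$, the internal nodes with weight in $((4/3)^i\tau,(4/3)^{i+1}\tau]$ are disjoint. Hence there are at most $4/\tau$ internal nodes, and at most $9/\tau=\eta k$ leaves.

By Hoeffding's inequality, a given side of an empirical median has conditional mass above $5/8$ with probability at most $e^{-s/32}$. Otherwise, its fresh frequency exceeds $3/4$ with probability at most $e^{-s/32}$. So with probability at least $0.99$, every non-singleton leaf has weight at most $\tau$.

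Next we argue as in [2]. Let $q_I$ and $\hat q_I$ be the true and empirical laws of the child at $I$. Viewing $P$ and $\hat P$ as distributions on the leaves,
$$\mathrm{KL}(\hat P\|P)=\sum_{I\text{ internal}}\hat P(I)\,\mathrm{KL}(\hat q_I\|q_I).$$
Given the ancestors of $I$ and its median, $\mathbb E\,\mathrm{KL}(\hat q_I\|q_I)\le\mathbb E\,\chi^2(\hat q_I\|q_I)\le2/s$. Hence $\mathbb E\,\mathrm{KL}(\hat P\|P)\le2H/s$. By the inequalities of Markov and Pinsker, $\sum_B|\hat P(B)-P(B)|\le\eta$ with probability at least $0.99$. Fix a tree with both properties.

**Step 2: The estimate.** With probability at least $0.99$, all calls to Algorithm 1 satisfy Proposition 1(b). The record of a counted leaf then lies between $g(B)/\hat P(B)$ and $\min\{K,\mathrm{pc}(P|_B)\}/\hat P(B)$, both of which are at most $Kk$. Apply Hoeffding's inequality to these two bounds. Except with a further probability $0.01$, the average record $\bar X$ satisfies
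$$\sum_{B\text{ counted}}g(B)-\eta k\ \le\ \bar X\ \le\ \sum_B\mathrm{pc}(P|_B)+\eta k .$$

**Step 3: Completeness.** Let $P\in\mathcal S_k$. If the first and last pieces meeting $B$ have indices $i_B$ and $i'_B$, then $\mathrm{pc}(P|_B)\le i'_B-i_B+2$. Summing over the leaves gives at most $k+2\eta k$, so the algorithm accepts.

**Step 4: Soundness.** Suppose the algorithm accepts, so that $\sum_{B\text{ counted}}g(B)\le(1+4\eta)k$. Define $h$ as follows. On counted leaves with $g(B)<K$, use Proposition 1(a). On singleton leaves, set $h=P$. On all other leaves, set $h=0$.

The leaves of weight below $1/k$ have total weight at most $\eta$. At most $2k/K$ counted leaves have $g(B)=K$, and their total weight is at most $2k\tau/K\le\eta$. So the leaves set to zero have $P$-mass at most $3\eta$, and $\|h-P\|_1\le4\eta$. Padding each leaf to an even number of pieces shows that $\mathrm{pc}(h)\le(1+6\eta)k$.

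Write $h$ with exactly $\lfloor(1+6\eta)k\rfloor$ pieces. A *hump* is a non-decreasing piece, other than the first piece, together with the piece following it. There are at least $k/3$ disjoint humps. Setting $h$ to zero on a hump merges it into the preceding non-increasing piece, which removes two pieces.

Do this for the $\lceil3\eta k\rceil\le4\eta k$ lightest humps. This leaves at most $k$ pieces and changes $h$ by at most $12\eta\|h\|_1\le24\eta$. So $P$ is within $28\eta<\varepsilon$ of $\mathcal S_k$.

**Step 5: Cost.** Each of the $M=\mathrm{poly}(1/\varepsilon)$ repetitions uses at most $2sH=O(\eta^{-2}\log^2k)$ queries for the tree, and at most one call to Algorithm 1. Proposition 1(c) gives the stated bound in expectation. Halting at ten times that bound keeps the total error probability below $1/3$. ∎

## D Proof of Theorem 4(a)

Let $H=\lfloor\log_4N\rfloor$, $n=H-\lceil\log_44k\rceil=\Theta(\log N)$, and $\gamma=80\varepsilon\le1$. Identify $[4^H]$ with the leaves of an ordered 4-ary tree, and give the other points zero mass. The *null* distribution is uniform on $[4^H]$, and belongs to $\mathcal S_k$.

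Let $A\subseteq[n]$ be a set of heights of size $a\ge4$, and put $b=\gamma/\sqrt a$. Each node $v$ with height in $A$ receives an independent uniform sign $\sigma_v$, and splits its mass in the proportions
$$\Big(\frac14,\ \frac{1+\sigma_vb}4,\ \frac{1-\sigma_vb}4,\ \frac14\Big).$$
All other nodes split evenly. This defines a random distribution $P^A$. We attach the symbols $0,+1,-1,0$ to the four children of each node.

**Step 1: Every $P^A$ is $\varepsilon$-far from $\mathcal S_k$.** There are $r=4^{H-n}\ge4k$ subtrees of height $n$. They all carry the same multiset of leaf masses. Within one of them, let $S$ be the sum of $\sigma_v$ times the symbol chosen at $v$, over the ancestors $v$ of a leaf with height in $A$.

Put $t=1/\sqrt a$. Under the uniform law, $\mathbb E\sin(tS)=0$. Under $P^A$ conditioned on the subtree, $\mathbb Ee^{itS}=z^a$, where $z=(1+\cos t+ib\sin t)/2$. Here $|z|^a\ge3/4$, and $a\arg z=a\arctan(b\tan(t/2))\in[\gamma/3,\gamma]$. So $\mathbb E\sin(tS)\ge\gamma/5$, and the conditional law is at $\ell_1$ distance at least $\gamma/5$ from uniform. Consequently, for every constant $c$,
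$$\sum_{x\in\text{subtree}}|P^A(x)-c|\ge\frac12\sum_{x\in\text{subtree}}|P^A(x)-4^{-H}|\ge\frac{\gamma}{10r}.$$

Group the subtrees into consecutive pairs. Any $Q\in\mathcal S_k$ is monotone on at least $r/2-k\ge r/4$ of the pairs. On such a pair there is a $c$ with $Q\le c$ on one subtree and $Q\ge c$ on the other. Then $|P^A-Q|$ is at least $(P^A-c)_+$ on the former and at least $(c-P^A)_+$ on the latter. Since the multisets agree, the pair contributes at least $\gamma/(10r)$. Thus $\|P^A-Q\|_1\ge\gamma/40=2\varepsilon$.

**Step 2: Reduction to node queries.** A *node query* samples a leaf below a given node. Consider a nonempty interval $I\subsetneq[4^H]$, and let $h$ be the largest height of a node contained in $I$. Then $I$ meets at most two nodes of height $h+1$. If it meets only one, query that node until the answer lies in $I$.

Otherwise, $I$ meets adjacent nodes $u,u'$. They descend from consecutive children $c,c'$ of their lowest common ancestor, through outer children only. Hence $P(u)/P(c)=P(u')/P(c')$ for all our distributions. Query the common ancestor. If the answer lies in $c$, query $u$; if it lies in $c'$, query $u'$. Repeat until this second query is made and its answer lies in $I$.

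The result has exactly the law $P_I$. Under the null, each trial succeeds with probability at least $1/16$. By Markov's inequality, a $q$-query tester therefore yields an algorithm with at most $m=3200q$ node queries which accepts the null with probability at least $0.65$, and accepts each $P^A$ with probability at most $1/3$.

**Step 3: Information comes from repeated visits.** Expectations in Steps 3 and 4 are under the null. A query at height $\ell$ visits one node at each height $1,\dots,\ell$, and reveals a symbol there. Let $n_v$ be the final number of visits to $v$, and $S_{v,i}$ the sum of its first $i$ symbols.

For fixed $A$, the signs remain independent given the history. After $i$ visits, $\sigma_v$ has posterior mean $\theta=\tanh(S_{v,i}\operatorname{artanh}b)$, so $|\theta|\le2b|S_{v,i}|$. The next symbol at $v$ contributes $-\frac14\log(1-b^2\theta^2)\le2b^4S_{v,i}^2$ to the divergence $\mathrm{KL}_A$ of the null transcript from the transcript under $P^A$.

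Let $F_v=\sum_{i<n_v}S_{v,i}^2$ and $S=S_{v,n_v}$. Summing conditional increments over the visits gives
$$\mathbb E[S^4-S^2]=3\,\mathbb EF_v,\qquad\mathbb E[(n_v-1)S^2]\ge\mathbb EF_v .$$
Since $S$ is an integer, $(S^2-1)_+^2\le S^4-S^2$. The AM–GM inequality then gives $(n_v-1)S^2\le\frac16(S^4-S^2)+3\binom{n_v}2$. Hence $\mathbb EF_v\le6\,\mathbb E\binom{n_v}2$. With $C_j=\sum_{v\text{ of height }j}\binom{n_v}2$, we obtain
$$\mathrm{KL}_A\le12b^4\sum_{j\in A}\mathbb EC_j .$$

Let $\ell_t$ be the height of query $t$, and define
$$M_j=\sum_{t:\,\ell_t\ge j}2^{j-\ell_t},\qquad R_j=\sum_{t:\,\ell_t\ge j}\min\{1,m4^{j-\ell_t}\}.$$
Then $\sum_jM_j\le2m$ and $\sum_jR_j\lesssim m\log m$.

The expected increase of $C_j$ at query $t$ is the average current visit count over the $4^{\ell_t-j}$ descendants of height $j$. Write each count $\nu$ as $\mathbf 1\{\nu\ge1\}+(\nu-1)_+$, and apply Cauchy–Schwarz to the second part. The average is then at most $\min\{1,m4^{j-\ell_t}\}+2^{j-\ell_t}\sqrt{2C_j}$. Therefore
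$$\mathbb EC_j\le\mathbb ER_j+\mathbb E\big[M_j\sqrt{2C_j}\big]\le\mathbb ER_j+\mathbb EM_j^2+\tfrac12\mathbb EC_j .$$
So every algorithm with at most $m$ node queries satisfies
$$\mathrm{KL}_A\le24\,\mathbb E\Psi_A,\qquad\text{where }\Psi_A=b^4\sum_{j\in A}(R_j+M_j^2).\tag{10}$$

**Step 4: Choosing $A$.** Draw $a$ uniformly from the $G=\Theta(\log n)$ powers of two in $[\sqrt n,n]$. Then draw $A$ uniformly among the $a$-subsets of $[n]$. Over powers of two, $\sum_a\min\{a,y^2/a\}\le4y$. So for every fixed transcript,
$$\mathbb E_A\min\{1,\Psi_A\}\le\frac1{Gn}\sum_j\sum_a\Big(\frac{\gamma^4R_j}a+\min\Big\{a,\frac{\gamma^4M_j^2}a\Big\}\Big)\lesssim\frac{\gamma^2m}{Gn}\Big(1+\frac{\gamma^2\log m}{\sqrt n}\Big).$$

Suppose $m\le cGn/\gamma^2$ for a small constant $c$. The right side is then $O(c)$. With $\kappa=10^{-6}$, some fixed $A$ therefore has $\Pr(\Psi_A>\kappa)\le0.01$ under the null.

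Modify the algorithm to reject just before any query that would raise $\Psi_A$ above $\kappa$. It still accepts the null with probability at least $0.64$, and $P^A$ with probability at most $1/3$. But (10) gives $\mathrm{KL}_A\le24\kappa$, which contradicts Pinsker's inequality. Hence $q=\Omega(\varepsilon^{-2}n\log n)$. ∎

## E Proof of Theorem 4(b)

Let $D=\lfloor\log k/(4\log\log k)\rfloor$. Let $m$ be the largest integer with $2m^D+1\le k$, and put $m'=\lceil m(1+3/D)\rceil$. For large $k$,
$$m\ge D^4,\qquad m^D\ge k/3,\qquad(m')^D\ge4k,\qquad3(2m)^D\le N .$$

**Step 1: The instances.** Take an ordered $2m$-ary tree of depth $D$, and place its $i$-th leaf at position $3i-1$. For $\mu\in\{m,m'\}$, each internal node independently marks a uniformly random set of $\mu$ of its child edges. A node is *alive* if its path from the root is marked. Let $P$ be uniform on the $\mu^D$ alive leaves.

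If $\mu=m$, then $\mathrm{pc}(P)\le2m^D+1\le k$. If $\mu=m'$, consider the disjoint triples centered at the alive leaves. Any $Q\in\mathcal S_k$ is monotone on all but at most $k$ of them. On each such triple, $Q$ differs from $P$ by at least $\mu^{-D}$ in $\ell_1$. So $P$ is $3/8$-far from $\mathcal S_k$.

**Step 2: Simulating a query.** An interval contains a range of leaves, which we may assume is nonempty. Call the maximal nodes contained in this range *candidates*. There are at most $4m$ candidates of each height, and their parents lie on the two paths to the ends of the range. We answer the query as follows, recording every step.

1. Probe the edges of the two paths from the root down, stopping each at its first unmarked edge. Discard the candidates whose parent is dead.
2. Among the candidates not known to be dead, pick one with probability proportional to $\mu^{\text{height}}$, and probe the edge above it. Repeat until an alive candidate is found. If none remains, report zero mass.
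3. Descend from this candidate to a leaf, through uniformly random marked edges.

An alive node of height $h$ has exactly $\mu^h$ alive leaves, so the answer has the correct law. Given the record, the marked set of each node is uniform among the sets consistent with the record.

Suppose a tester makes $q\le D^2$ queries. Call a probe *fresh* if the status of its edge was unknown, and halt the simulation if it needs more than $900q$ fresh probes. Each node then has at most $901q\le m/D$ known child edges. If $\alpha$ of them are marked and $\alpha'$ are unmarked, a fresh probe finds a mark with probability
$$\frac{\mu-\alpha}{2m-\alpha-\alpha'}\in[1/3,\,2/3].$$
So a query uses at most nine fresh probes in expectation, and the simulation is halted with probability at most $0.01$. The number of picks is at most the number of fresh probes plus $q$.

**Step 3: Information per step.** We bound the conditional KL divergence of each step between $\mu=m$ and $\mu=m'$.

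- For a fresh probe, the two probabilities differ by $O(1/D)$. The divergence is $O(D^{-2})$.
- The laws of a pick form an exponential family in $\log\mu$, whose statistic is the height. For every $\mu\in[m,m']$, a height $i$ below the largest available one has probability at most $4m\cdot m^{-i}$. So the height has variance $O(1)$, and the divergence is $O(\log^2(m'/m))=O(D^{-2})$.
- A descent step takes a uniform known marked edge with probability $\alpha/\mu$, and a uniform unknown edge otherwise. The divergence is $O((\alpha/m)D^{-2})=O(D^{-3})$.

There are $O(q)$ steps of the first two kinds, and at most $qD$ of the third. By the chain rule, the two records have divergence $O(q/D^2)$. A correct tester forces their total variation distance to be at least $1/3-0.02$. Pinsker's inequality then gives $q=\Omega(D^2)$. ∎
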